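# Iterated Local Popularity Filters and the Limits of Recommendation on Matérn Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recommendation from an $n\times n$ binary rating matrix sampled from a random field. Users and items have *unknown* uniform positions on a $D$-dimensional torus. The probability of a "like" is a smooth increasing function of a Matérn-type Gaussian field of smoothness $\nu$, and each user reveals $d$ noisy ratings on average. We measure the bit error rate (BER) of one recommendation in excess of that of an oracle. Up to logarithmic factors, we find its optimal order in three regimes. It is $d^{-1/2}+(nd)^{-\nu/(2\nu+2D)}$ for $\nu\le1$, it is $d^{-\nu/2}+(nd)^{-\nu/(2\nu+2D)}$ for $1<\nu<2$, and it is $1/d$ for $\nu>2$ when $d^{D+1}\le n$. One polynomial time filter based on local popularity attains all three, while the converse applies to every algorithm. For $\nu\le1$ the filter also estimates all the like-probabilities at the optimal rate, again up to logarithmic factors.

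## I. Introduction

A recommendation system must suggest an item to a user from a few noisy ratings. Barman and Dabeer [1], [2] analyzed a natural rule: find similar users, and suggest what is popular among them. They worked in the block constant model of [3], with entries observed with probability of order $n^{-\alpha}$. For $\alpha<1/2$ and large clusters their rule has vanishing BER. For $\alpha>1/2$ two typical users have no rated item in common, and the rule fails. The paper [1] ends by asking how local algorithms perform when the matrix comes from a smooth stochastic process.

Matrices sampled from a $\nu$-Hölder function at unknown positions have since been studied mainly as a completion problem. Write $d$ for the number of ratings per user and $D$ for the dimension of the positions.

- Least squares over all clusterings attains the minimax rate for $D=1$ [4], [5], but takes exponential time.
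- Singular value thresholding guarantees a root mean square error of order $d^{-\nu/(2\nu+D)}$ [6], which is polynomially worse. There is low-degree evidence that a gap can be unavoidable in the worst case [7].
- The neighbor methods of [8], [9] compare commonly rated items, and their guarantees need $\alpha<1/2$. Longer paths handle sparser data under spectral assumptions [10]. Sorting and smoothing applies when the row means are strictly monotone in the position [11].

In this paper we answer the question of [1] for Matérn-type Gaussian fields on a torus. We analyze a filter that alternately shrinks the neighborhoods of users and of items. The following statements hold up to logarithmic factors.

- For $\nu<2$ the filter has the smallest possible excess BER at every sampling rate, including all $\alpha\in(1/2,1)$. For $\nu>2$ the same is true when $d^{D+1}\le n$.
- For rough fields ($\nu\le1$) it completes the matrix at the optimal rate in polynomial time. The upper bound persists when an arbitrary $\nu$-Hölder function is added to the field.
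- For differentiable fields ($\nu>1$) and sufficiently sparse data, its excess BER is a higher power of $1/d$ than the error of any matrix completion method.

Two ingredients of the filter have precedents. Yu [12] averages over nearby items before comparing users, when the item positions are *known*. Feng [13] applies principal components within nearest neighbor sets, under an informativeness assumption. Here neither side is known, so fine user neighborhoods seem to require still finer item neighborhoods, and conversely. Our main observation is that a random field breaks this circle at every scale.

Section II gives the model and the algorithm, and Section III states the results. They are proved in Sections IV and V, using lemmas established in Section VI. Section VII concludes.

## II. Basic Setup

### A. The Model

Let $\mathbb T=(\mathbb R/\mathbb Z)^D$. We write $|\cdot|$ for the sup norm and for the distance it induces on a torus. The user positions $u_1,\dots,u_n$ and the item positions $v_1,\dots,v_n$ are independent, uniform on $\mathbb T$, and unknown.

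Fix $\nu>0$ and put
$$H=\min\{\nu,1\},\qquad \gamma=\min\{\nu,2\}.$$
Let $G$ be a continuous centered Gaussian field on $\mathbb T^2$, independent of the positions, with covariance $\sum_{\omega\in\mathbb Z^{2D}}S(\omega)e^{2\pi i\omega\cdot(x-x')}$. We assume that
$$c_1(1+|\omega|)^{-2\nu-2D}\le S(\omega)\le c_2(1+|\omega|)^{-2\nu-2D}$$
for constants $c_1,c_2>0$. The periodic Matérn field of smoothness $\nu$ is an example. Let $F=F_0+G$, where $F_0$ is a fixed unknown $\gamma$-Hölder function on $\mathbb T^2$. For $\gamma>1$ this means that $\nabla F_0$ is $(\gamma-1)$-Hölder.

The link $\phi:\mathbb R\to(0,1)$ is $C^2$ with $\phi'>0$, and $\phi'$, $\phi''$ and $\phi'/(\phi(1-\phi))$ are bounded. The logistic function qualifies. Put
$$f=\phi\circ F,\qquad \mathbf M(i,j)=f(u_i,v_j).$$
Given $\mathbf M$, the ratings $\mathbf X(i,j)$ are independent Bernoulli$(\mathbf M(i,j))$. They pass through a binary symmetric channel with known parameter $p<1/2$, and are then erased independently with probability $1-q$. The result is $\mathbf Y\in\{0,1,*\}^{n\times n}$. We put $d=nq$ and assume $1\le d\le n/2$.

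A recommender chooses an item $j_0$ with $\mathbf Y(1,j_0)=*$. Given $\mathbf M$ and $\mathbf Y$, the BER of this choice is $1-\mathbf M(1,j_0)$. Its *excess BER* over an oracle that knows $\mathbf M$ is
$$\mathcal E=\max_{j:\mathbf Y(1,j)=*}\mathbf M(1,j)-\mathbf M(1,j_0).$$
Replacing $\phi$ by $p+(1-2p)\phi$ preserves our assumptions and multiplies all errors by $1-2p$. We therefore take $p=0$.

### B. An Iterated Local Popularity Algorithm

Call a number *dyadic* if it equals $2^{-k}$ for an integer $k\ge0$. Define
$$\delta_n=d^{-1/(2H)}+(nd)^{-1/(2\gamma+2D)},\qquad \Lambda=(\log n)^{2\nu+2}.$$
Let $J$ be the smallest power of two with $J^H\ge\Lambda^6$, and let $\tau$ be the largest dyadic number with $\tau^H\le1/(\Lambda^2J)$. Put
$$\theta=\frac{\tau^H}{2\Lambda^2},\qquad K=\left\lceil(32\Lambda^2/\theta)^{1/H}\right\rceil,\qquad \rho=qK^{-2D-6}.$$
Then $K$ is at most a fixed power of $\log n$, and
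$$K\ge\max\{1/\tau,\ 32\Lambda^2/\theta\},\qquad \Lambda^2K^{-H}\le\theta/32.\tag{1}$$
The final radius $\delta_*$ is the smallest dyadic number that is at least $\min\{1,K^{(4D+7)/H}\delta_n\}$.

We split the data into $K$ disjoint batches. Each unerased entry independently goes to batch $t$ with probability $\rho/q$, for $t=1,\dots,K$, and is otherwise ignored. The batches are read in order. An entry, erased or not, is *unused* if it belongs to no earlier batch. Given $\mathbf M$ and the earlier batches, each unused entry lies in batch $t$ independently with probability $\rho_t=\rho/(1-(t-1)\rho)\ge\rho$, and carries a fresh rating.

**`iter_local_algo`.** Start with all user neighborhoods $U_i$ and all item neighborhoods $V_j$ equal to $\{1,\dots,n\}$. For $\delta=1,\frac12,\frac14,\dots,\delta_*$, do the following.

1. **(Compute local popularities)** Read a new batch $t$. In $\{l\}\times V_j$, let $n_{lj}$ be the number of unused entries and $N_{lj}$ the number of 1's in this batch. With $0/0=0$, set
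$$\widehat{\mathbf M}(i,j)=\min\Big\{1,\ \frac1{|U_i|}\sum_{l\in U_i}\frac{N_{lj}}{\rho_tn_{lj}}\Big\}.$$
If $\delta=\delta_*$, recommend the unrated item that maximizes $\widehat{\mathbf M}(1,j)$, and stop.

2. **(Group the items)** If $\delta>\tau$, every item is its own group. Otherwise, take a maximal family of pairwise disjoint sets $V_j$ as initial groups. Attach each remaining item $j'$ to an initial group that meets $V_{j'}$. Let $P$ be the orthogonal projection on $\mathbb R^n$ that averages within groups.

3. **(Prune the neighbors)** For each user $i$, let $U_i^+=\bigcup_{l\in U_i}U_l$ and $m=|U_i^+|$. For a batch $t$ and $l\in U_i^+$, put $z_l=Py_l$, where
$$y_l(j)=\rho_t^{-1}\big(\mathbf Y(l,j)-\widehat{\mathbf M}(i,j)\big)$$
if $(l,j)$ is in the batch, and $y_l(j)=0$ otherwise.
   - Using one new batch, form the matrix $Z$ with rows $z_l$. Let $\Pi$ project onto its right singular vectors with singular value at least $\eta\sqrt{mn}$, where $\eta=\delta^HK^{-D-1}$.
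   - For each of $\lceil50\log n\rceil$ further batches, compute $n^{-1/2}\|\Pi(z_i-z_l)\|_2$. Keep $l\in U_i$ if and only if the median of these numbers is at most $\theta\delta^H/2$.

The same batches serve all $i$. Steps 2 and 3 are also run with users and items exchanged, and the neighborhoods are updated only at the end of the round. In total $O(\log^2n)\le K$ batches are read, and the running time is polynomial in $n$. The algorithm needs $\nu$, $D$ and $q$, but not $F_0$, $S$ or $\phi$.

## III. Main Result

Let $r_n=\delta_n^\gamma$. In both theorems, $C$ depends only on $\nu$ and $D$.

**Theorem 1 (Achievability).** *Let $\nu>0$, and let $F_0$ be any $\gamma$-Hölder function. For almost every realization of $G$, with probability tending to one, `iter_local_algo` has*
$$\mathcal E\le r_n(\log n)^C.$$
*If $\nu\le1$, it also has $\max_{i,j}|\widehat{\mathbf M}(i,j)-\mathbf M(i,j)|\le r_n(\log n)^C$.*

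**Theorem 2 (Converse).** *Let $F_0=0$, and take probabilities over $G$ as well. The following hold for all large $n$.*

*(a) Suppose that $\nu<2$, or that $\nu>2$ and $d^{D+1}\le n$. Then every recommender satisfies*
$$\Pr\big[\mathcal E\ge r_n(\log n)^{-C}\big]\ge1/4.$$

*(b) For every estimator of $\mathbf M$, the root mean square error per entry is at least $d^{-1/2}(\log n)^{-C}$. If $\nu\le1$, it is at least $r_n(\log n)^{-C}$.*

Thus, for $F_0=0$ and up to logarithmic factors, there are three regimes.

| Field | Optimal excess BER |
|---|---|
| $0<\nu\le1$ | $d^{-1/2}+(nd)^{-\nu/(2\nu+2D)}$ |
| $1<\nu<2$ | $d^{-\nu/2}+(nd)^{-\nu/(2\nu+2D)}$ |
| $\nu>2$, with $d^{D+1}\le n$ | $d^{-1}$ |

The term in $d$ alone is the cost of locating the user, and the term in $nd$ is the cost of learning the field. In the first regime, one recommendation is as hard as estimating the whole matrix. In contrast, if $\nu>1$ and $d=n^{1-\alpha}$ with $0<1-\alpha<\gamma/D$, then $r_n$ is polynomially smaller than $d^{-1/2}$. The filter then recommends far more accurately than any method can predict a typical entry of $\mathbf M$.

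For comparison with low-rank methods, take $\nu=1/2$, $D=1$ and $d\le\sqrt n$. Our entrywise error is $d^{-1/2}$ up to logarithms, whereas the spectral guarantee of [6] is $d^{-1/4}$ in root mean square. The amplitude of $G$ may be any positive constant, so Theorem 1 is also a smoothed analysis in the spirit of [14].

## IV. Proof of Theorem 1

**Notation:** For $x,y\in\mathbb R^n$, let $\langle x,y\rangle=n^{-1}\sum_jx_jy_j$ and $\|x\|^2=\langle x,x\rangle$. The usual operator norm is $\|\cdot\|_{\rm op}$. The positive constants $c,C$ may change from line to line, and $n$ is always large. An event holds w.h.p. if its probability tends to one.

**Lemma 1 (Regularity of the field).** *Almost surely, the following hold for all large $n$.*

*(R1) If $t\ge1/n$ and $|z|\le t$, then $|F(x+z)-F(x)|\le\Lambda t^H$ for all $x$. If $\nu>1$, then also $|F(x+z)-F(x)-\nabla F(x)\cdot z|\le\Lambda t^\gamma$.*

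*(R2) For every dyadic $s\in[1/n,1/\Lambda]$ and all $u,u'$ with $|u-u'|\ge1/n$, there is a $(\Lambda/s)$-Lipschitz function $\psi:\mathbb T\to[-1,1]$ with*
$$\int\big(F(u,v)-F(u',v)\big)\psi(v)\,dv\ge\Lambda^{-1}s^{H-1}\min\{s,|u-u'|\}.$$
*The same holds with the two arguments of $F$ exchanged.*

Fix such an $F$. Its range is a compact interval, on which
$$1/\Lambda\le\phi'\le\Lambda,\qquad|\phi''|\le\Lambda.\tag{2}$$
For $|z|\le t$ and $1/n\le t\le2$, (R1) gives
$$|f(x+z)-f(x)|\le\Lambda^2t^H,\tag{3}$$
$$|f(x+z)-f(x)-\nabla f(x)\cdot z|\le\Lambda^3t^\gamma\qquad(\nu>1).\tag{4}$$

The next lemma makes the iteration possible. It says that item groups of diameter $4\delta$ suffice to distinguish users at the smaller distance $\delta/2$, however the groups were chosen.

**Lemma 2 (Item averages keep users apart).** *Assume (R1), (R2) and (2). Let $\delta\ge2/n$ be dyadic, let $\delta/2<|u-u'|\le\delta$, and put $g_j=f(u,v_j)-f(u',v_j)$. With probability at least $1-n^{-5}$ over the item positions:*

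- *$\|g\|\ge\theta\delta^H$;*
- *if $\delta\le\tau$, then $\|Pg\|\ge\theta\delta^H$ simultaneously for all partitions of the items into groups of diameter at most $4\delta$.*

By a union bound, w.h.p. this holds for all pairs of users at distance more than $1/n$, and likewise for items.

If $K^{(4D+7)/H}\delta_n>1$, the theorem is trivial for a suitable $C$. So assume that every radius $\delta$ used is at least $K^{(4D+7)/H}\delta_n$. Then $\delta/K\ge\delta_n\ge n^{-1/(\gamma+D)}$, so
$$b:=\tfrac12n(\delta/K)^D$$
is at least a positive power of $n$. By Chernoff bounds, w.h.p. the following hold for all radii used. In (E1) and (E2), balls are centered at sample positions.

- **(E1)** Each ball of radius $\delta/K$ contains at least $b$ users, and each ball of radius $2\delta$ at most $2n(4\delta)^D$. The same holds for items.
- **(E2)** The batches together cover at most a fraction $2K^{-2D-5}$ of each row and column. In each row, they cover at most half of the items of each ball of radius $\delta/K$.
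- **(E3)** Every point of $\mathbb T$ is within distance $s_n=(\log^2n/n)^{1/D}$ of an item unrated by user 1. Note that $s_n\le n^{-c}\delta_n$.

The lower bound on $\delta$ gives $1/d\le\delta^{2H}K^{-8D-14}$ and $1/(nd)\le\delta^{2\gamma+2D}K^{-8D-14}$. Hence, with $\zeta=\delta^{2H}K^{-4D-7}=\eta^2K^{-2D-5}$,
$$\frac1{n\rho}\le\zeta,\qquad\frac1{b^2\rho}\le\delta^{2\gamma}K^{-4D-7}\le\zeta,\qquad\frac1{b\rho}\le\zeta\ \text{ if }\delta>\tau.\tag{5}$$
The last bound uses $\tau\ge1/K$.

We show by induction that at the start of the round with radius $\delta$,
$$\{l:|u_l-u_i|\le\delta/K\}\subseteq U_i\subseteq\{l:|u_l-u_i|\le\delta\}\quad\text{for all }i,\tag{6}$$
and likewise for items. This is clear for $\delta=1$. The probability bounds below are conditional on the positions and the earlier batches. At each step we use (E2) only for the batches already read.

**Analysis of Step 1 of the algorithm:** Before truncation at 1, the conditional mean of $\widehat{\mathbf M}(i,j)$ is a weighted average $\overline{\mathbf M}(i,j)$ of $\mathbf M$ over $U_i\times V_j$. Every row in $U_i$ has the same total weight in this average.

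By (6), (E1) and (E2), $|U_i|\ge b$ and $n_{lj}\ge b/2$. So each entry contributes at most $2/(b^2\rho)$, and the variance is at most $2/(b^2\rho)$. Bernstein's inequality and (5) give, except with probability $2e^{-cK}$,
$$|\widehat{\mathbf M}(i,j)-\overline{\mathbf M}(i,j)|\le\delta^\gamma,\quad\text{and so}\quad|\widehat{\mathbf M}(i,j)-\mathbf M(i,j)|\le2\Lambda^2\delta^H.\tag{7}$$
The second bound uses (3). Truncation can only reduce these errors.

**Analysis of Step 2 of the algorithm:** Suppose $\delta\le\tau$. By maximality, every item is assigned to a group. The group started from $V_j$ lies within $2\delta$ of $v_j$. It therefore has diameter at most $4\delta$, and it has at least $b$ members.

Let $k$ be the smallest group size. Since $m\ge b$, (5) gives $1/(km\rho)\le\zeta$, whether or not $\delta\le\tau$.

**Analysis of Step 3 of the algorithm:** Fix $i$. For $l\in U_i^+$, let $x_l=\mathbf M(l,\cdot)-\widehat{\mathbf M}(i,\cdot)$ and $w_l=Px_l$. By (3) and (7), all entries of $x_l$ are at most $4\Lambda^2\delta^H\le K\delta^H$ in absolute value.

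For any batch, write
$$z_l=w_l+a_l+e_l,\qquad e_l=P(y_l-\mathbb Ey_l).$$
The bias $a_l$ is $-P$ applied to the restriction of $x_l$ to the entries already used. By (E2),
$$\|a_l\|\le K\delta^H(2K^{-2D-5})^{1/2}\le\eta/4.\tag{8}$$

*The subspace.* Let $E$ be the matrix with rows $e_l$. It is a sum of independent centered matrices $\xi_{lj}\mathbf 1_l(P\mathbf 1_j)^{\mathsf T}$, where $\mathbf 1_l,\mathbf 1_j$ are coordinate vectors, $|\xi_{lj}|\le2/\rho$ and $\mathbb E\xi_{lj}^2\le1/\rho$.

The matrix Bernstein inequality [15, Theorem 1.6] states that
$$\Pr[\|E\|_{\rm op}\ge t]\le(m+n)\exp\Big(-\frac{t^2/2}{V+Bt/3}\Big),$$
where $B$ bounds the norms of the summands and $V=\max\{\|\mathbb EEE^{\mathsf T}\|_{\rm op},\|\mathbb EE^{\mathsf T}E\|_{\rm op}\}$. Since $\operatorname{tr}P\le n/k$, we have
$$V\le\frac{\max\{n/k,m\}}\rho\le\zeta mn,\qquad B=\frac2{\rho\sqrt k}\le2\zeta\sqrt{mn}.$$
Thus $\|E\|_{\rm op}\le\eta\sqrt{mn}/4$ except with probability $2ne^{-cK}$.

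Let $W$ have rows $w_l$. Together with (8), we get $\|Z-W\|_{\rm op}\le\eta\sqrt{mn}/2$. So $W$ has at least $\operatorname{rank}\Pi$ singular values that are at least $\eta\sqrt{mn}/2$. Its squared Frobenius norm is at most $mnK^2\delta^{2H}$. Therefore
$$\operatorname{rank}\Pi\le4K^{2D+4},\qquad\|W(I-\Pi)\|_{\rm op}\le\tfrac32\eta\sqrt{mn}.\tag{9}$$

Now take $l\in U_i$, and let $A$ be the set of users within $\delta/K$ of $u_l$. Then $A\subseteq U_l\subseteq U_i^+$, and $m/|A|\le4(4K)^D$ by (E1). Let $\bar w$ be the mean of $w_{l'}$ over $l'\in A$. By (1), (3) and (9),
$$\|w_l-\bar w\|\le\Lambda^2(\delta/K)^H\le\frac{\theta\delta^H}{32},\qquad\|(I-\Pi)\bar w\|\le\tfrac32\eta\sqrt{\frac m{|A|}}\le\frac{3\delta^H}K\le\frac{\theta\delta^H}{32}.$$
Hence
$$\|(I-\Pi)w_l\|\le\theta\delta^H/16\quad\text{for every }l\in U_i.\tag{10}$$

*The test.* For each later batch, (5) and (9) give
$$\mathbb E\|\Pi(e_i-e_l)\|^2\le\frac{2\operatorname{rank}\Pi}{n\rho}\le\frac{\eta^2}4.$$
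So $\|\Pi(e_i-e_l)\|\le\eta$ with conditional probability at least $3/4$. By Azuma's inequality, this holds for a strict majority of the batches except with probability $n^{-6}$. By (8) and (10), the median then differs from
$$\|w_i-w_l\|=\|P(\mathbf M(i,\cdot)-\mathbf M(l,\cdot))\|$$
by at most $\theta\delta^H/8+3\eta/2\le\theta\delta^H/4$.

If $|u_i-u_l|>\delta/2$, Lemma 2 gives $\|w_i-w_l\|\ge\theta\delta^H$, and $l$ is removed. If $|u_i-u_l|\le\delta/(2K)$, then $l\in U_i$ and $\|w_i-w_l\|\le\theta\delta^H/32$, so $l$ is kept. This proves (6) for $\delta/2$. The argument for items is the same.

Since $K\ge\log^4n$, the failure probabilities sum to $o(1)$ over all indices and rounds. Thus w.h.p. (6) and (7) hold at $\delta=\delta_*$.

**Rough fields:** Let $\nu\le1$, so that $H=\gamma$. Then (7) is the claimed entrywise bound, and $\mathcal E\le2\max_j|\widehat{\mathbf M}(1,j)-\mathbf M(1,j)|$. This proves the theorem in this case.

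**Differentiable fields:** For $\nu>1$, the entrywise error in (7) is of order $\delta$. We show that its first order part does not harm the recommendation. Define
$$f^*(u)=\max_vf(u,v),\qquad L(u,v)=f^*(u)-f(u,v)\ge0.$$
For every $\nu>0$, $|z|\le t$ and $1/n\le t\le2$,
$$L(u,v+z)\le2L(u,v)+2\Lambda^3t^\gamma.\tag{11}$$
For $\nu\le1$ this follows from (3). For $\nu>1$, apply (4) to $z$ and $-z$, and use $L(u,v-z)\ge0$.

Put $\delta=\delta_*$ and $\kappa=\Lambda^3\delta^\gamma$.

**Lemma 3 (Good items transfer between nearby users).** *Let $\nu>1$. W.h.p. over $u_1$, for all $\bar u$ with $|\bar u-u_1|\le\delta$ and all $v$,*
$$L(u_1,v)\le2L(\bar u,v)+(\Lambda+20)\kappa.$$

Represent the positions in $U_1\times V_j$ by points of $\mathbb R^{2D}$ within $\delta$ of $(u_1,v_j)$. Let $(\bar u,\bar v_j)$ be their centroid under the weights defining $\overline{\mathbf M}(1,j)$. All rows have equal weight, so $\bar u$ does not depend on $j$. Expanding $f$ at the centroid cancels the linear term, and (4) and (7) give
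$$|\widehat{\mathbf M}(1,j)-f(\bar u,\bar v_j)|\le5\kappa\quad\text{for all }j.$$

By (E3), some unrated item $j$ has $\bar v_j$ within $2\delta$ of a maximizer of $f(\bar u,\cdot)$. For this item, (11) gives $L(\bar u,\bar v_j)\le8\kappa$. The recommended item therefore has $L(\bar u,\bar v_{j_0})\le18\kappa$. By (11) and Lemma 3,
$$\mathcal E\le L(u_1,v_{j_0})\le2L(u_1,\bar v_{j_0})+2\kappa\le3\Lambda\kappa\le r_n(\log n)^C.$$
This completes the proof. ∎

## V. Proof of Theorem 2

Now $F=G$ is random, and (R1), (R2), (2) and (E3) hold w.h.p. By (E3) and (11), w.h.p.
$$\mathcal E\ge L(u_1,v_{j_0})-2\Lambda^3s_n^\gamma\ge L(u_1,v_{j_0})-n^{-c}r_n.\tag{12}$$
For part (a) it is thus enough to bound $L(u_1,v_{j_0})$ from below.

For a radius $\delta$ chosen below, write $G=G^{\rm lo}+G^{\rm hi}$, where $G^{\rm hi}$ contains the frequencies $|\omega|>1/\delta$. The two parts are independent.

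**Lemma 4 (Fine detail is weakly correlated).** *For $\delta\le1$ and every finite signed measure $\mu$ on $\mathbb T^2$,*
$$\operatorname{Var}\Big(\int G^{\rm hi}d\mu\Big)\le C\delta^{2\nu}\iint e^{-|x-x'|^2/\delta^2}\,|\mu|(dx)\,|\mu|(dx').$$

**A reduction for $\nu<2$:** Let $h=\delta(\log n)^{-1/(2-\nu)}$ and $z=(h,0,\dots,0)\in\mathbb R^D$. Put
$$\Delta_j(u)=G^{\rm hi}(u,v_j+z)+G^{\rm hi}(u,v_j-z)-2G^{\rm hi}(u,v_j).$$
Its variance is
$$\sigma^2=16\sum_{|\omega|>1/\delta}S(\omega)\sin^4(\pi h\omega_{D+1})\ge ch^{2\nu}.$$
The inequality follows by keeping only the terms with $|\omega|\le1/h$ and $1/(4h)\le\omega_{D+1}\le1/(2h)$.

The same second difference of $G^{\rm lo}$ has variance at most $Ch^4\delta^{2\nu-4}=Ch^{2\nu}/\log^2n$. So w.h.p. it is $o(\sigma)$ at $u=u_1$, simultaneously for all $j$. In that case, if $\Delta_{j_0}(u_1)\ge\sigma/8$, one of the two values $G(u_1,v_{j_0}\pm z)$ exceeds $G(u_1,v_{j_0})$ by at least $\sigma/20$. Then $L(u_1,v_{j_0})\ge\sigma/(20\Lambda)$ by (2).

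For $\nu<2$, it therefore suffices to show that
$$\Pr[\Delta_{j_0}(u_1)\ge\sigma/8]\ge1/3-o(1)\tag{13}$$
for some $\delta\ge\delta_n(\log n)^{-C}$. We distinguish two cases, according to which term of $\delta_n$ is larger.

**Uncertainty about the field:** Suppose that $\nu<2$ and the second term of $\delta_n$ is the larger. Let $\delta$ be the largest dyadic number not exceeding $(nd\log^2n)^{-1/(2\nu+2D)}$. Let $\mathcal G$ consist of all positions, the erasure pattern and $G^{\rm lo}$. Write $\Phi$ for the standard normal distribution function.

**Lemma 5 (Fine detail is not learned).** *For this $\delta$, let $W_1,\dots,W_n$ be finite linear combinations of values of $G^{\rm hi}$, with points and coefficients determined by the positions. Suppose each has variance one given the positions. Then*
$$\mathbb E\max_j\sup_x\big|\Pr[W_j\le x\mid\mathbf Y,\mathcal G]-\Phi(x)\big|\to0.$$

Take $W_j=\Delta_j(u_1)/\sigma$. The item $j_0$ depends only on $\mathbf Y$ and on independent randomness. So the probability in (13) tends to $1-\Phi(1/8)>1/3$.

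For part (b) with $\nu\le1$, apply Lemma 5 to $G^{\rm hi}(u_1,v_1)/\sigma_0$, where $\sigma_0\ge c\delta^\nu$ is the standard deviation. Let $I_n$ be the largest interval containing 0 on which $\phi'\ge1/\Lambda$. It contains $G(u_1,v_1)$ w.h.p.

The points $x\in I_n$ with $\phi(x)$ within $\sigma_0/(2\Lambda)$ of a given estimate form an interval of length at most $\sigma_0$. By Lemma 5, $G(u_1,v_1)$ lies in this interval with probability at most $0.4+o(1)$. So the error is at least $\sigma_0/(2\Lambda)$ with probability at least $1/2$. The same argument applies to every entry.

**Uncertainty about the user:** Suppose that the first term of $\delta_n$ is at least the second. Let $\ell$ be the largest dyadic number with $\ell^H\le d^{-1/2}\Lambda^{-2}$. Then $\ell\ge\delta_n(\log n)^{-C}$, and $n\ell$ is at least a positive power of $n$. Let $Q$ be the dyadic cube of side $\ell$ containing $u_1$.

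Modify the experiment by generating the ratings of user 1 from an independent uniform point of $Q$ in place of $u_1$. W.h.p. user 1 has at most $d\Lambda$ ratings. Since $\phi'^2/(\phi(1-\phi))$ is bounded, (R1) bounds the squared Hellinger distance between the two laws of these ratings by
$$Cd\Lambda(\Lambda\ell^H)^2\le C/\Lambda.$$
The modification therefore changes all probabilities by $o(1)$. We work in the modified experiment. There, $u_1$ is uniform on $Q$ given $Q$, $G$, $\mathbf Y$ and the other positions. Let $u'$ be a further independent uniform point of $Q$.

*Part (b).* With probability at least $1/2$ we have $|u_1-u'|>\ell/4$. By Lemma 2, the rows of like-probabilities at $u_1$ and $u'$ are then w.h.p. at distance at least $\theta(\ell/4)^H$. The two points are exchangeable given the data. So any estimate of row 1 errs by at least half this distance with probability at least $1/4-o(1)$.

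The same holds for every row, which gives the bound $d^{-1/2}(\log n)^{-C}$. The argument needs only $\ell\ge8/n$, and for $\nu>1$ this holds whichever term of $\delta_n$ is larger. Together with the previous case, this proves (b).

*Part (a) for $\nu<2$.* Take $\delta=\ell(\log n)^{-4/(2-\nu)}$, and condition on $Q$ and the item positions. Give $Q$ the uniform probability measure. By Lemma 4 and the Schur test, the covariance operator of $\Delta_j/\sigma$ on $L^2(Q)$ has norm at most
$$C(\delta/h)^{2\nu}(\delta/\ell)^D\le C/\log^2n.$$

Let $\chi$ be 0 below $1/8$, 1 above $1/4$, and linear in between. Let $T_j$ be the average of $\chi(\Delta_j(u)/\sigma)$ over $u\in Q$. It is an 8-Lipschitz function of $\Delta_j/\sigma\in L^2(Q)$, and its mean is at least $1-\Phi(1/4)>0.4$.

By Gaussian concentration [16, Theorem 5.6], $\Pr[T_j<1/3]\le e^{-c\log^2n}$. So w.h.p. $T_j\ge1/3$ for all $j$. Since $u_1$ is conditionally uniform on $Q$, the probability in (13) is at least $\mathbb ET_{j_0}\ge1/3-o(1)$.

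*Part (a) for $\nu>2$.* The condition $d^{D+1}\le n$ places us in the present case, and $G$ is almost surely $C^2$. Put $t=\ell\Lambda^{-5}\ge1/n$. Let $A(u)$ be the event $L(u,v_{j_0})\le\Lambda^3t^2$. By (12), it suffices to show that $\Pr[A(u_1)]\to0$. Since $u_1$ and $u'$ are conditionally i.i.d.,
$$\Pr[A(u_1)]^2\le\Pr[A(u_1)\cap A(u')].$$

On $A(u)$, apply (4) with steps $\pm t$ in each item coordinate. This gives $|\nabla_vf(u,v_{j_0})|\le2\Lambda^3t$, and so $|\nabla_vG(u,v_{j_0})|\le2\ell/\Lambda$.

W.h.p. $|u'-u_1|\ge\ell/\sqrt\Lambda$. Let $e=(u'-u_1)/|u'-u_1|$, and define
$$\Xi(v)=\big(\nabla_vG,\ (e\cdot\nabla_u)\,\partial G\big)(u_1,v)\in\mathbb R^{D+1},$$
where $\partial$ is the derivative in the first item coordinate. On $A(u_1)\cap A(u')$, the mean value theorem gives a point within $\ell$ of $(u_1,v_{j_0})$ at which $|(e\cdot\nabla_u)\partial G|\le4/\sqrt\Lambda$. The second derivatives are uniformly continuous, so for every fixed $s>0$,
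$$\Pr[A(u_1)\cap A(u')]\le\Pr\big[\min_v|\Xi(v)|\le s\big]+o(1).$$

We finish with the covering argument behind Bulinskaya's lemma [17]. The pair $(u_1,e)$ is independent of $G$. Given this pair, $\Xi(v)$ is a nondegenerate Gaussian vector because $S>0$ everywhere. Its density is bounded uniformly in $u_1$, $v$ and $e$.

Fix $\epsilon>0$. With probability at least $1-\epsilon$, the second derivatives of $G$ obey a deterministic bound $B\ge1$ and a deterministic modulus of continuity $\varpi$. Suppose this holds and $|\Xi(v)|\le s$. At the nearest point of a grid of mesh $s$, the first $D$ coordinates of $\Xi$ are then at most $CBs$ in absolute value, and the last is at most $s+C\varpi(s)$. A union bound gives
$$\Pr\big[\min_v|\Xi(v)|\le s\big]\le\epsilon+CB^D(s+\varpi(s)).$$
Letting $s\to0$ and then $\epsilon\to0$ completes the proof. ∎

## VI. Proofs of Lemmas

### A. Proof of Lemma 1

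1) For $|z|\le t\le1$,
$$\mathbb E(G(x+z)-G(x))^2\le C\sum_\omega S(\omega)\min\{1,|\omega|^2t^2\}\le Ct^{2H}\log(2/t).$$
Put $a=(\nu+2)/H$. Apply Dudley's bound and Gaussian concentration [16] at each dyadic $t$. With probability at least $1-n^{-2}$,
$$|G(x+z)-G(x)|\le Ct^H\log n\quad\text{for all }x,\ |z|\le t,\ t\ge n^{-a}.\tag{14}$$

If $\nu>1$, the partial derivatives of $G$ have spectrum at most $C(1+|\omega|)^{-2(\nu-1)-2D}$. They therefore satisfy (14) with $\gamma-1$ in place of $H$. Integrating along a segment and adding $F_0$ gives (R1).

2) Fix $u\ne u'$ and a dyadic $s\in[1/n,1/\log^2n]$. Tile $\mathbb T$ by $N=s^{-D}$ cubes of side $s$. Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^D$. Let $\beta_1,\dots,\beta_N$ be its rescaled copies on these cubes, and put
$$Z_k=s^{-D}\int\big(F(u,v)-F(u',v)\big)\beta_k(v)\,dv.$$
For a Euclidean unit vector $y\in\mathbb R^N$, let $A=\sum_ky_k\beta_k$. Then
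$$\operatorname{Var}\Big(\sum_ky_kZ_k\Big)=s^{-2D}\sum_{\xi,\omega\in\mathbb Z^D}S(\xi,\omega)\,\big|1-e^{2\pi i\xi\cdot(u-u')}\big|^2\,|\hat A(\omega)|^2.$$

The supports are disjoint, so $\int A^2=cs^D$ and $\int|\nabla A|^2\le Cs^{D-2}$. By Parseval's identity, at least half of $\sum|\hat A(\omega)|^2$ comes from $|\omega|\le C/s$. For such $\omega$ and $|\xi|\le1/s$, we have $S(\xi,\omega)\ge cs^{2\nu+2D}$. The formula for the Dirichlet kernel gives
$$\sum_{|\xi|\le1/s}\big|1-e^{2\pi i\xi\cdot(u-u')}\big|^2\ge cs^{-D}\min\{1,|u-u'|/s\}^2.$$
Hence the covariance matrix of $(Z_k)$ is at least $\sigma_1^2I$, where
$$\sigma_1=cs^{\nu-1}\min\{s,|u-u'|\}.$$

Whatever its mean, $(Z_k)$ thus has density at most $(2\pi\sigma_1^2)^{-N/2}$. The $\ell^1$ ball of radius $N\sigma_1/10$ has volume at most $(e\sigma_1/5)^N$. So, except with probability $e^{-N}\le e^{-\log^2n}$, the function $\psi=\sum_k\operatorname{sign}(Z_k)\beta_k$ satisfies
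$$\int\big(F(u,v)-F(u',v)\big)\psi(v)\,dv=\frac1N\sum_k|Z_k|\ge\frac{\sigma_1}{10}.\tag{15}$$
Also $|\psi|\le1$, and $\psi$ is $(C/s)$-Lipschitz.

Take a union bound over $s$ and over all pairs in a grid of mesh $n^{-a}$. If $|u-u'|\ge1/n$, then $\sigma_1\ge cn^{-\nu-1}$. By (14), moving $u$ and $u'$ to the grid changes the integral by at most $Cn^{-\nu-2}\log n$. So (15) holds for all such pairs, with a smaller constant.

For $\nu\le1$, this gives (R2). For $\nu>1$, let $s_0$ be the largest dyadic number not exceeding $1/\log^2n$. The function $\psi$ built at scale $s_0$ serves for every $s\le1/\Lambda$, because $s\le s_0$ and $cs_0^{\nu-1}\ge1/\Lambda$.

The same argument applies with the two arguments of $F$ exchanged. All failure probabilities are summable in $n$, and the Borel–Cantelli lemma finishes the proof. ∎

### B. Proof of Lemma 2

Let $\Gamma(v)=F(u,v)-F(u',v)$. Then $f(u,v)-f(u',v)=w(v)\Gamma(v)$, where
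$$w(v)=\int_0^1\phi'\big(tF(u,v)+(1-t)F(u',v)\big)\,dt\in[1/\Lambda,\Lambda].$$
By (R1), $|\Gamma|\le\Lambda\delta^H$ and $|g_j|\le\Lambda^2\delta^H$. For a function $\psi$ from (R2), put $\chi_j=\psi(v_j)/w(v_j)$. Then $\|\chi\|\le\Lambda$ and
$$\langle g,\chi\rangle=\frac1n\sum_j\Gamma(v_j)\psi(v_j).$$
The function $\psi$ does not depend on the item positions. For both choices below, $\int\Gamma\psi\ge\delta^H(\log n)^{-C}$. By Hoeffding's inequality, $\langle g,\chi\rangle\ge\frac12\int\Gamma\psi$ with probability at least $1-n^{-5}$.

1) Suppose $\delta>\tau$. Then $|u-u'|>\tau$, and we take $s=\tau$ in (R2). This gives $\langle g,\chi\rangle\ge\tau^H/(2\Lambda)$, so $\|g\|\ge\theta\ge\theta\delta^H$.

2) Suppose $\delta\le\tau$. Take $s=J\delta\le\Lambda^{-2}$. Then
$$\langle g,\chi\rangle\ge\frac{J^{H-1}\delta^H}{4\Lambda}\ge\frac{\Lambda^5\delta^H}{4J}.$$
On a group of diameter at most $4\delta$, $\psi$ varies by at most $4\Lambda/J$ and $w$ by at most $4\Lambda^2\delta^H$. So $\chi$ varies by at most
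$$4\Lambda^2/J+4\Lambda^4\delta^H\le8\Lambda^2/J.$$
For every such partition, it follows that
$$\langle Pg,\chi\rangle=\langle g,\chi\rangle-\langle g,\chi-P\chi\rangle\ge\Big(\frac{\Lambda^5}4-8\Lambda^4\Big)\frac{\delta^H}J\ge\frac{\Lambda\delta^H}J.$$
Hence $\|g\|\ge\|Pg\|\ge\delta^H/J\ge\theta\delta^H$. ∎

### C. Proof of Lemma 3

Write $u=u_1$. Let $v^*$ maximize $f(u,\cdot)$, and put $a=\nabla_uf(u,v^*)$. For $|z|\le2\delta$, (4) gives
$$B(z):=f^*(u+z)-f^*(u)-a\cdot z\ge-4\kappa.$$
Sum the nonnegative numbers $B(z)+4\kappa$ over the vertices $z\in\{\pm2\delta\}^D$. The linear terms cancel. Since $u$ is uniform on the torus, the sum has mean $2^{D+2}\kappa$. By Markov's inequality, w.h.p. $B(z)\le\Lambda\kappa$ at every vertex.

Fix $v$, and consider the affine function
$$A(z)=f(u,v)-f^*(u)+\big(\nabla_uf(u,v)-a\big)\cdot z.$$
By (4), it is within $4\kappa$ of $B(z)-L(u+z,v)$ for $|z|\le2\delta$. Thus $A\le(\Lambda+4)\kappa$ at the vertices, and hence on the whole cube. Write $\bar u=u+\bar z$ with $|\bar z|\le\delta$. Then $A(\bar z)\ge-L(\bar u,v)-8\kappa$, and
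$$L(u,v)=-A(0)=A(2\bar z)-2A(\bar z)\le2L(\bar u,v)+(\Lambda+20)\kappa.\qquad∎$$

### D. Proof of Lemma 4

Put $t_k=2^{-k}\delta$. Considering the shells $1/t_k<|\omega|\le2/t_k$ shows that
$$S(\omega)\mathbf 1_{\{|\omega|>1/\delta\}}\le C\sum_{k\ge0}t_k^{2\nu+2D}e^{-\pi t_k^2\|\omega\|_2^2}.$$
The variance equals $\sum_{|\omega|>1/\delta}S(\omega)|\hat\mu(\omega)|^2$, so it can only increase if the spectrum is replaced by the right side. By Poisson summation, that spectrum has the nonnegative covariance function
$$C\sum_{k\ge0}t_k^{2\nu}\sum_{z\in\mathbb Z^{2D}}e^{-\pi\|x-x'+z\|_2^2/t_k^2}\le C\delta^{2\nu}e^{-|x-x'|^2/\delta^2}.\qquad∎$$

### E. Proof of Lemma 5

We combine Stein's equation with Gaussian integration by parts, a device familiar from [18], and apply it to the posterior.

Let $\Omega$ be the set of unerased entries, and write $x_o=(u_i,v_j)$ for $o=(i,j)$. Here $n\delta^D$ is at least a positive power of $n$. By Chernoff bounds, first for the positions and then for the erasures, w.h.p. each dyadic cube of side $\delta$ in $\mathbb T^2$ contains at most $C(nd\delta^{2D}+\log n)$ points $x_o$ with $o\in\Omega$. This event is determined by $\mathcal G$. Its complement contributes $o(1)$ to the expectation, so we assume that it holds.

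By Lemma 4 and the Schur test, the covariance matrix of $(G^{\rm hi}(x_o))_{o\in\Omega}$ has norm at most
$$C\delta^{2\nu}(nd\delta^{2D}+\log n)\le C/\log^2n.$$
Put $k_j(o)=\operatorname{Cov}(W_j,G^{\rm hi}(x_o)\mid\mathcal G)$. Since $W_j$ has variance one, the Cauchy–Schwarz inequality gives
$$\sum_{o\in\Omega}k_j(o)^2\le C/\log^2n.\tag{16}$$

Given $\mathcal G$ and $\mathbf Y$, the law of $G^{\rm hi}$ is its prior reweighted by the likelihood $\prod_{o\in\Omega}\mathbf M(o)^{\mathbf Y(o)}(1-\mathbf M(o))^{1-\mathbf Y(o)}$. For a bounded Lipschitz function $g$, Gaussian integration by parts under the prior therefore gives
$$\mathbb E[W_jg(W_j)-g'(W_j)\mid\mathbf Y,\mathcal G]=\mathbb E[g(W_j)R_j\mid\mathbf Y,\mathcal G],$$
where
$$R_j=\sum_{o\in\Omega}k_j(o)\,\frac{\phi'}{\phi(1-\phi)}\big(G(x_o)\big)\,\big(\mathbf Y(o)-\mathbf M(o)\big).$$

For every $x$, Stein's equation $g'(w)-wg(w)=\mathbf 1_{\{w\le x\}}-\Phi(x)$ has a solution with $|g|\le1$ and $|g'|\le1$ [19, Lemma 2.3]. Hence
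$$\max_j\sup_x\big|\Pr[W_j\le x\mid\mathbf Y,\mathcal G]-\Phi(x)\big|\le\mathbb E\big[\max_j|R_j|\ \big|\ \mathbf Y,\mathcal G\big].$$
Given $\mathcal G$ and $G$, each $R_j$ is a sum of independent centered terms bounded by $C|k_j(o)|$. By Hoeffding's inequality and (16),
$$\mathbb E\big[\max_j|R_j|\ \big|\ \mathcal G\big]\le C/\sqrt{\log n}.$$
This proves the lemma. ∎

## VII. Conclusion

For Matérn-type fields on a torus, popularity among iteratively refined neighbors attains the optimal excess BER up to logarithmic factors. This holds at all sampling rates when $\nu<2$, and for $d^{D+1}\le n$ when $\nu>2$.

We have no matching converse for $\nu=2$, or for $\nu>2$ with denser data, where higher order averaging may do better. Our argument for $\nu>1$ uses the absence of a boundary, and other domains may give different rates. The logarithmic factors in our analysis are large, and reducing them would be needed for a practical version of the filter.

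## References

[1] K. Barman and O. Dabeer, "Local popularity based collaborative filters," arXiv:1001.3199, 2010.

[2] K. Barman and O. Dabeer, "Analysis of a collaborative filter based on popularity amongst neighbors," *IEEE Trans. Inf. Theory*, vol. 58, no. 12, 2012.

[3] S. T. Aditya, O. Dabeer, and B. K. Dey, "A channel coding perspective of collaborative filtering," arXiv:0908.2494, 2009.

[4] C. Gao, Y. Lu, and H. H. Zhou, "Rate-optimal graphon estimation," *Ann. Statist.*, vol. 43, 2015.

[5] C. Gao, Y. Lu, Z. Ma, and H. H. Zhou, "Optimal estimation and completion of matrices with biclustering structures," *J. Mach. Learn. Res.*, vol. 17, 2016.

[6] J. Xu, "Rates of convergence of spectral methods for graphon estimation," in *Proc. ICML*, 2018.

[7] Y. Luo and C. Gao, "Computational lower bounds for graphon estimation via low-degree polynomials," arXiv:2308.15728.

[8] Y. Li, D. Shah, D. Song, and C. L. Yu, "Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model," arXiv:1705.04867.

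[9] T. Sadhukhan, M. Paul, and R. Dwivedi, "Two-sided nearest neighbors: An adaptive and minimax optimal procedure for matrix completion," arXiv:2411.12965.

[10] C. Borgs, J. Chayes, D. Shah, and C. L. Yu, "Iterative collaborative filtering for sparse matrix estimation," arXiv:1712.00710.

[11] S. H. Chan and E. M. Airoldi, "A consistent histogram estimator for exchangeable graph models," in *Proc. ICML*, 2014.

[12] C. L. Yu, "Nonparametric matrix estimation with one-sided covariates," arXiv:2110.13969.

[13] Y. Feng, "Optimal estimation of large-dimensional nonlinear factor models," arXiv:2311.07243.

[14] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

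[17] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[18] I. Nourdin and G. Peccati, "Stein's method on Wiener chaos," *Probab. Theory Related Fields*, vol. 145, 2009.

[19] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.
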